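# The Optimal Exponent of Spectral Quantum Algorithms for Tensor PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral algorithms for tensor PCA admit a quartic quantum speedup. Hastings [1] proposed to reach a sixth-power speedup by filtering small groups of bosons and merging the survivors, provided that a certain random Hamiltonian has a rapidly decaying density of states. Here we find the exact optimal exponent of algorithms of this kind, for every even order and every fixed signal-to-noise ratio $\theta$, with no assumption on any spectrum. We allow arbitrary Hamiltonians linear in the tensor, evolved for subpolynomial time on Hilbert spaces of any dimension. We also allow arbitrary gates independent of the tensor and any fixed tree of nested amplitude amplifications. The least cost of detection is $N^{n_*/4+o(1)}$, where $n_*$ is determined by the roots of explicit polynomials. For order four these are Hermite polynomials, and $n_*\sim 1/(48\theta^2)$. A single amplification attains this cost, and a classical algorithm runs in time $N^{n_*+O(1)}$. So no choice of Hamiltonian, input state or merging scheme in this class improves on the fourth power. We also show that, below the threshold, no such filter can keep the signal while rejecting all but a polynomially small fraction of states.

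---

In tensor PCA we must decide whether a Gaussian tensor in dimension $N$ contains a rank-one spike. The spectral method of [2,3] builds from the tensor a Hamiltonian on $n$ bosons, with $n$ large enough that the spike produces an outlying eigenvalue. Finding this eigenvalue classically takes time about $N^n$. A quantum computer can prepare a state whose squared overlap with the outlier is about $N^{-n/2}$, and amplitude amplification then takes time about $N^{n/4}$ [2]. The same fourth power appears for planted $k$XOR [4,5].

Ref. [1] suggested a way past it. Suppose that $n$ is too small for an outlier, but that only a polynomially small fraction of eigenvalues are as large as the energy of the signal. Projecting onto those eigenvalues still improves the input state. One can do this on small subsystems, amplify each separately, merge them, and repeat. Under a hypothesis on the density of states, this gives a sixth-power speedup. The sharp norm bound of Kothari and Xu [6] removed the support for that hypothesis, and [1] ends by asking whether a weaker form of it, or another variant of the problem, might rescue a speedup.

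Studying one Hamiltonian cannot settle whether the idea works for tensor PCA, because another Hamiltonian might have a better spectrum. So we optimize over all of them. The answer depends only on a counting problem. Regard the tensor as a gate acting on $n$ wires, and count the distinct networks made from $s$ such gates. Let $n_*$ be the least even $n$ for which this number grows exponentially faster than $\theta^{-2s}$. We prove that the optimal quantum exponent is exactly $n_*/4$.

Let us explain why. The effect of the spike on any state is a sum over tensor network diagrams, in which each open leg costs a factor $N^{-1/4}$. The diagrams that can be built while keeping fewer than $n_*$ legs are too few to matter: their sum changes the norm of a state by at most $N^{o(1)}$. Any other diagram with few legs can arise only by closing legs, and unitarity makes that expensive. Its total amplitude is at most $N^{-n_*/4}$ times the cost of the algorithm. The main difficulty is to show that this survives merging. The costs of two subsystems add, so we must show that their contributions add too, although both states depend on the same noise.

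Previously, the exponent was bounded above by a constant times $\theta^{-4/(p-2)}$ for order $p$ [6,7]. Low-degree lower bounds [8] show the same scaling, but they constrain the degree of a polynomial and cannot distinguish one polynomial speedup from another. The closest work on the density of states is that of Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [9]. They describe the limiting spectrum of the Kikuchi matrix using partially commuting words, and words of the same kind define our threshold.

We use several ideas from elsewhere. Near-orthogonality of diagrams appears in [10,11]. Our induction over time is a hybrid argument [12], with a progress measure in the spirit of [13]. The splitting of the tensor into independent copies follows [4], and the norm bound for our algorithm is modeled on Haagerup's inequality [14].

Section I defines the class of algorithms and states the results. Section II sets up the diagrams. Section III gives the optimal algorithm, and Section IV proves the lower bound. Sections V and VI treat recovery and the density of states.

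## I. Background and Results

Fix an even order $p=2k\ge4$ and a constant $\theta>0$, and let $N\to\infty$. Let $G\in(\mathbb R^N)^{\otimes p}$ and $v\in\mathbb R^N$ have independent standard Gaussian entries. The input is
$$T=G\quad\text{(unspiked)},\qquad T=G+\lambda v^{\otimes p}\quad\text{(spiked)},\qquad \lambda=\theta N^{-p/4}.$$
Ref. [1] fixes $|v|=\sqrt N$. Our algorithms work unchanged in that case. Our lower bound applies to any algorithm for that case whose guarantees tolerate a relative change $N^{-1/3}$ in $\lambda$.

A qudit is a copy of $\mathbb C^N$, and holds one boson. We write $|\cdot|$ for the norm of a vector, $\|\cdot\|$ for the operator norm, and $\|\Psi\|_r=(\mathbb E|\Psi|^r)^{1/r}$. *Negligible* means $N^{-\omega(1)}$.

A random vector $\xi$ is *tame* if $\|\xi\|_r\le N^{o(1)}$ for each fixed $r$. In that case there is $b=N^{o(1)}$ for which $\epsilon=\|\xi 1_{|\xi|>b}\|_4$ is negligible. So for every random vector $h$,
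$$\|\xi\otimes h\|_2\le b\|h\|_2+\epsilon\|h\|_4. \tag{1}$$

### The class of algorithms

A *linear Hamiltonian* is an operator
$$H(T)=H_0+\sum_{\alpha\in[N]^p}T_\alpha H_\alpha,\qquad \Bigl\|\sum_\alpha H_\alpha^2\Bigr\|\le1,\tag{2}$$
with Hermitian coefficients, on a space of any finite dimension. The inequality fixes the unit of time. The Hamiltonians of [1–3] for even $p$ satisfy it after division by a constant times $N^{p/4}$.

A *circuit* is a sequence of evolutions $e^{itH(T)}$ under linear Hamiltonians, of total time $N^{o(1)}$, interleaved with arbitrary linear maps of norm at most one that do not depend on $T$. These maps are free. They include unitaries, adding ancillas, and projecting onto the success of a measurement. The coefficients of the Hamiltonians and the maps may depend on a random seed, so the algorithm can add noise to $T$. All expectations include the seed.

A *multi-step algorithm* is a binary tree whose size does not depend on $N$. Each node has a circuit $C(T)$ and an amplification factor $1\le K\le N^{O(1)}$. If its children have outputs $\Psi_1,\Psi_2$ and costs $Q_1,Q_2$, its output and cost are
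$$\Psi=K\,C(T)(\Psi_1\otimes\Psi_2),\qquad Q=K(1+Q_1+Q_2).$$
At a leaf, $\Psi_1\otimes\Psi_2=1$ and $Q=K$.

Amplitude amplification multiplies a state by $K$ only until its norm is of order one. So we require that every output other than the root's be tame, in both the spiked and unspiked cases. At the root, $|\Psi|^2$ represents the acceptance probability, until it saturates. Write $\Psi^{\rm un}$ and $\Psi^{\rm sp}$ for the output in the two cases. The algorithm *detects* if, for some fixed $\delta>0$,
$$\mathbb E|\Psi^{\rm un}|^2\le N^{-\delta},\qquad \mathbb E|\Psi^{\rm sp}|^2\ge1/2 .$$

Preparing the input states of [1,2], symmetrizing, and projecting onto an energy range with resolution $N^{-o(1)}$ are all circuits. The multi-step algorithm of [1] has the above form when its projectors are given this resolution. Tameness expresses the concentration of success probabilities on which it relies.

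### The threshold

A *gate* on $n$ wires consists of a set of $j$ wires with $1\le j\le k$, an assignment of these wires to distinct indices of $T$, and $k-j$ disjoint pairs among the other indices. We trace over each pair. The remaining $j$ indices are the outputs, assigned to the same wires in increasing order. We multiply the resulting operator by $N^{-p/4}$. Each set of $j$ wires carries
$$c_j=\frac{p!}{j!\,2^{k-j}(k-j)!}$$
gates.

Let $Z_n(s)$ count words of $s$ gates, identifying two words if they differ by commuting gates on disjoint wires. The Cartier–Foata formula [15] says that $\sum_sZ_n(s)z^s=1/M_n(z)$, where $M_n(z)$ is the sum of $(-z)^{|\mathcal S|}$ over sets $\mathcal S$ of gates on pairwise disjoint wires. Equivalently,
$$\sum_{n\ge0}M_n(z)\frac{x^n}{n!}=\exp\Bigl(x-z\sum_{j=1}^kc_j\frac{x^j}{j!}\Bigr).\tag{3}$$
Let $z_n$ be the smallest positive root of $M_n$. By Pringsheim's theorem it is the radius of convergence of $1/M_n$. Since $Z_n$ is submultiplicative and its generating function is rational,
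$$z_n^{-s}\le Z_n(s)\le (s+1)^{O(1)}z_n^{-s}.\tag{4}$$
The $z_n$ are nonincreasing. They tend to zero, because no two distinct gates that use the first wire commute. Define
$$n_*=\min\{n\ge2\text{ even}:z_n<\theta^2\}.$$

**Theorem 1.**

(a) *There is a multi-step algorithm with one node that detects at cost $N^{n_*/4+o(1)}$. It has error probability $o(1)$ and uses $N^{n_*/4+O_p(1)}$ elementary quantum gates.*

(b) *There is a classical detection algorithm with error probability $o(1)$ and running time $O(N^{n_*+p})$.*

(c) *Every multi-step algorithm that detects has cost at least $N^{n_*/4-o(1)}$.*

Thus any multi-step algorithm of cost $Q$ is matched classically in time $Q^4N^{p+o(1)}$.

For $p=4$ we have $c_1=c_2=12$. With $y=\sqrt{12z}$, Eq. (3) gives $M_n=y^n\mathrm{He}_n(1/y-y)$. So $n_*$ is the least even $n$ for which the largest zero of the Hermite polynomial $\mathrm{He}_n$ exceeds $(1-12\theta^2)/(\sqrt{12}\,\theta)$. That zero is asymptotic to $2\sqrt n$. Hence the optimal quantum exponent is asymptotic to $1/(192\theta^2)$ as $\theta\to0$.

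Part (c) is the case $j=0$ of the following inequality. Put $u=v/\sqrt N$.

**Theorem 2.** *Consider a multi-step algorithm of cost $Q$, and fix $j\ge0$ qudits of its output. Contracting these qudits with $u$ gives*
$$\bigl\|\langle u^{\otimes j}|\Psi^{\rm sp}\rangle\bigr\|_2\le N^{-j/4+o(1)}\|\Psi^{\rm un}\|_2+Q\,N^{-n_*/4+o(1)}.$$

## II. Diagrams

Let $\log N\le d\le N^{o(1)}$. All polynomials in this section are polynomials in $G$ of degree $O(d)$, with values in some Hilbert space. The symbol $\Lambda$ denotes a fixed power of $d$, which may increase from line to line.

A *diagram* $\sigma$ has vertices $1,\dots,s$, each with $p$ numbered half-edges, and a partial matching of the half-edges. Its $|\sigma|$ pairs are *edges*, and its $m(\sigma)=ps-2|\sigma|$ unmatched half-edges are *legs*. The number of legs is even. We allow the empty diagram. We allow loops, but exclude any vertex all of whose half-edges lie in loops.

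A connected component is *closed* if it has no legs. Let $\mu(\sigma)$ be the number of legs plus the number of closed components. When we restrict a diagram to some of its vertices, each cut edge becomes a leg.

We will often use the following count. Fix a partial matching $\pi$ on $O(d)$ vertices. Then
$$\#\{(X,\sigma):\ \sigma\subset\pi\text{ is a diagram on the vertex subset }X,\ \mu(\sigma)\le\mu\}\le d^{2\mu}.\tag{5}$$
Indeed, list the legs and one half-edge from each closed component. Following the edges of $\pi$, and stopping at legs, recovers $X$ and $\sigma$.

For a polynomial $f$, the derivative $\nabla^sf$ has one index for each half-edge. Let $a_\sigma f$ be its contraction along the edges of $\sigma$, multiplied by $N^{-|\sigma|/2}$. It has a free index for each leg. For a class $\mathcal C$ of diagrams that is closed under relabeling vertices, put
$$D_{\mathcal C}f=\bigoplus_{\sigma\in\mathcal C}\frac{a_\sigma f}{\sqrt{s!}}.$$
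Let $\Pi_{\mathcal C}$ be the orthogonal projector, in Gaussian $L^2$, onto $(\ker D_{\mathcal C})^\perp$. Write $D_\mu$ for the class with $\mu(\sigma)=\mu$, so that $D_0$ is the identity.

The next lemma says that $D_{\mathcal C}^\dagger D_{\mathcal C}$ behaves like the number of subdiagrams in $\mathcal C$. Its bounds do not depend on the size of $\mathcal C$.

**Lemma 1.** *If $\mu(\sigma)\le\mu$ for all $\sigma\in\mathcal C$, then*
$$\tfrac12\|\Pi_{\mathcal C}f\|_2\le\|D_{\mathcal C}f\|_2\le2d^{\mu}\|\Pi_{\mathcal C}f\|_2 .$$
*The same holds for polynomials in several independent Gaussian tensors, if the direct sum also runs over assignments of tensors to vertices.*

*Proof.* Write the Hermite expansion $f=\sum_r\langle B_r,{:}G^{\otimes r}{:}\rangle/\sqrt{r!}$, where colons denote Wick ordering and $B_r$ is symmetric in its $r$ vertices. Let $\Phi=N^{-1/2}\sum_i|ii\rangle$, and let $P_\sigma$ project each edge of $\sigma$ onto $\Phi$. Differentiating gives
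$$\|f\|_2^2=\sum_r|B_r|^2,\qquad \|D_{\mathcal C}f\|_2^2=\sum_r\ \sum_{X\subset[r]}\ \sum_{\sigma\in\mathcal C\text{ on }X}|P_\sigma B_r|^2 .$$
So we may treat one $B=B_r$ at a time.

Say that a tensor has *type* $\pi$ if it is $\Phi$ on each pair of the partial matching $\pi$, times a tensor on the other indices all of whose traces vanish. The orthogonal complement of the traceless tensors is spanned by tensors with a factor $\Phi$. So by induction $B=\sum_\pi B_\pi$, with $B_\pi$ of type $\pi$. A tensor in the range of $P_\sigma$ needs only types $\pi\supset\sigma$.

Project one pair $\{x,y\}$ of $B_\pi$ onto $\Phi$. If the pair belongs to $\pi$, nothing changes. If neither index is matched in $\pi$, the result is zero. Otherwise, say $x$ is matched to $x'\ne y$. Then the result is $N^{-1}$ times $B_\pi$ with the indices $x'$ and $y$ exchanged. It follows that $P_\sigma B_\pi$ is zero or has a type $\pi'\supset\sigma$ with $|\pi'|=|\pi|$, and
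$$|P_\sigma B_\pi|\le N^{-\operatorname{dist}(\pi,\pi')}|B_\pi|.$$
Here the distance is the least number of transpositions taking $\pi$ to $\pi'$, and is infinite if the sizes differ.

For $|\pi'|\ge|\pi|$, taking $\sigma=\pi'$ in this calculation gives $|\langle B_{\pi'},B_\pi\rangle|\le N^{-\operatorname{dist}(\pi,\pi')}|B_{\pi'}||B_\pi|$. The off-diagonal row sums of the matrix $N^{-\operatorname{dist}}$ are at most $\sum_{i\ge1}((pr)^2/N)^i=o(1)$. Thus for every decomposition into types,
$$\Bigl|\sum_\pi B_\pi\Bigr|^2=(1+o(1))\sum_\pi|B_\pi|^2.\tag{6}$$

Put $b(\pi')=\sum_\pi N^{-\operatorname{dist}(\pi,\pi')}|B_\pi|$. Then $\sum b(\pi')^2\le(1+o(1))|B|^2$, and (6) gives $|P_\sigma B|^2\le(1+o(1))\sum_{\pi'\supset\sigma}b(\pi')^2$. Sum over $(X,\sigma)$ and use (5). Since $D_{\mathcal C}=D_{\mathcal C}\Pi_{\mathcal C}$, this proves the upper bound.

For the lower bound, take $B$ in the span of the ranges of the $P_\sigma$. Decompose it into types that each contain some $(X,\sigma)$, and assign each type to one such pair. This gives $B=\sum B^{X,\sigma}$ with $B^{X,\sigma}$ in the range of $P_\sigma$. By (6), $\sum|B^{X,\sigma}|^2\le4|B|^2$. Hence
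$$|B|^2=\sum\langle B^{X,\sigma},P_\sigma B\rangle\le2|B|\Bigl(\sum|P_\sigma B|^2\Bigr)^{1/2}.$$
With several tensors, each vertex has an extra index that none of these operations touch. ∎

We also need the product rule. A subset $X$ of the vertices splits $\sigma$ into restrictions $\sigma_1$ on $X$ and $\sigma_2$ on its complement, joined by some number $e$ of edges. Then
$$a_\sigma(f\otimes h)=\sum_XN^{-e/2}\,a_{\sigma_1}f\cdot a_{\sigma_2}h,\tag{7}$$
where the dot contracts the $e$ edges. By Cauchy–Schwarz, the contraction has norm at most $|a_{\sigma_1}f||a_{\sigma_2}h|$. We have $m(\sigma_i)\le m(\sigma)+e$, $\mu(\sigma_i)\le\mu(\sigma)+e$, and $\mu(\sigma_1)+\mu(\sigma_2)\le\mu(\sigma)+2e$.

Two diagrams can be joined along $e$ edges in at most $\Lambda^e$ ways. So, summing over splittings with $e$ cut edges and $\sigma_i\in\mathcal C_i$,
$$\sum_{(\sigma,X)}\frac1{s!}\,|a_{\sigma_1}f\cdot a_{\sigma_2}h|^2\le\Lambda^e\,|D_{\mathcal C_1}f|^2\,|D_{\mathcal C_2}h|^2.\tag{8}$$

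## III. The Algorithm

A power of the usual Hamiltonian counts each network once for every ordering of its gates. These unequal weights waste signal. We instead give every network the same weight.

Let $n=n_*$ and $L=\lceil(\log\log N)^2\rceil$. Mix $T$ with fresh noise tensors, using an orthogonal matrix with a constant first column, to obtain $L^2+n/2$ copies. Given $v$ they are independent, and each has signal strength $\theta'=\theta/\sqrt{L^2+n/2}$.

Choose one word from each of the $Z_n(L)$ classes. Assign distinct copies, from the first $L^2$, to its gates in all possible ways. Let $A$ be the sum of the resulting operators on $n$ qudits. Let $R=N^{o(1)}$ be the number of terms, and put $S=R\theta'^L$. By (4),
$$S^2/R=R\,\theta'^{2L}\ge\Omega\bigl((\theta^2/z_n)^L\bigr).\tag{9}$$
This exceeds every power of $\log N$.

For each of the other $n/2$ copies, trace over $k-1$ pairs of indices and multiply by $N^{-(k+1)/2}$. This gives a vector on two qudits. Let $\phi$ be the tensor product of these vectors.

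> **Algorithm 1.**
>
> *Classical version.* Estimate $\|A\|$ within a factor $1.1$ by the power method. Report a spike if the estimate exceeds $S/4$.
>
> *Quantum version.*
> 1. Prepare $\phi$.
> 2. Apply a filter $F$, a function of $A^\dagger A$ of norm at most one, which is at least $1/2$ on singular values above $S/4$ and negligible on those below $S/8$.
> 3. Amplify by $K=N^{n/4+o(1)}$, and report a spike on success.

**Lemma 2.** *In the unspiked case, $\|A\|\le(\log N)^{O(1)}\sqrt R$ except with negligible probability.*

*Proof.* Take $d=\log^3N$. We first show that $\|Ah\|_2\le\Lambda\sqrt R\|h\|_2$ for every polynomial $h$ of degree at most $d$.

Each term of $A$ is determined by its network, with inputs, outputs and copies labeled. To see this, note that a vertex with $k-j$ loops can come first in the word exactly when $j$ of its half-edges are inputs of the network. Its gate can then be read off and removed.

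Multiplication by a Gaussian coordinate is $\partial+\partial^\dagger$. The gates of a term use different copies, so their derivatives and adjoints commute. Expand each term according to the set $X$ of vertices that use $\partial$. The result is a sum of operators $a_{\sigma_2}^\dagger Ja_{\sigma_1}$, where $J$ connects legs and wires.

Suppose the term uses $n'$ wires. Suppose also that $X$ has $i$ network inputs, $o$ network outputs, and $e$ edges to its complement. Then $J$ has a prefactor $N^{-(e+n')/2}$. It contracts $i$ pairs of indices and creates $n'-o$ pairs, each with norm $\sqrt N$. As many wires enter $X$ as leave it, so $i-o\le e$. Therefore
$$\|J\|=N^{-(e-i+o)/2}\le\min\bigl(1,N^{-(e-n)/2}\bigr).$$

For each $e$ there are at most $\Lambda^{n+e}$ maps $J$, when we order the vertices by their copies. For a fixed $J$, the sum has the form $\sum C_{\sigma_2\sigma_1}a_{\sigma_2}^\dagger Ja_{\sigma_1}$. The matrix $C$ has entries $0$ and $1$, since a network determines its term.

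Every component of $\sigma_1$ or $\sigma_2$ has a leg at its earliest gate, so $\mu(\sigma_i)\le2n+e$. By (5), $C$ has at most $R\Lambda^{n+e}$ nonzero entries, so $\|C\|\le\sqrt R\,\Lambda^{n+e}$. Lemma 1 bounds the column of operators $a_{\sigma_1}$, and the row of operators $a_{\sigma_2}^\dagger$, by $\Lambda^{n+e}$. Summing over $J$ and $e$ proves the claim. The same argument applies to $A^\dagger$.

Iterating from each basis vector gives $\mathbb E\operatorname{tr}(A^\dagger A)^r\le N^n(\Lambda^2R)^r$ for $r=\lfloor\log^2N\rfloor$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 1(a,b).* In the unspiked case, Lemma 2 and (9) give $\|A\|<S/8$ except with negligible probability.

In the spiked case, condition on $v$ with $|v|^2=N(1+O(N^{-1/3}))$, and put $\hat v=v/|v|$. A gate on $j$ wires equals $\theta'(|v|^2/N)^k(|\hat v\rangle\langle\hat v|)^{\otimes j}$ plus a noise gate. So $\langle\hat v^{\otimes n}|A|\hat v^{\otimes n}\rangle$ equals $(1+o(1))S$ plus at most $R2^L$ terms containing noise. In each such term, the noise vertices form a network with $m\ge2$ legs contracted with $\hat v$. This network has mean zero and variance $N^{-m/2}$. Thus $|A\hat v^{\otimes n}|\ge S/2$ with high probability.

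Multiplying a vector by $A$ or $A^\dagger$ takes time $N^{n+k+o(1)}$, and the power method needs $O(\log N)$ multiplications. This proves (b).

Each noise gate is a Gaussian matrix of norm $O(1)$, except with exponentially small probability. So $\|A\|\le R\,e^{O(L)}=N^{o(1)}$. Combined with $|A\hat v^{\otimes n}|\ge S/2$, this gives $|F\hat v^{\otimes n}|\ge N^{-o(1)}$.

Given $v$, the factors of $\phi$ are independent of $F$. Each is Gaussian, with mean $(1+o(1))\theta'N^{-1/2}\hat v^{\otimes2}$ and covariance $N^{-2}I$. So the component of $F\phi$ along $F\hat v^{\otimes n}$ has conditional mean at least $N^{-n/4-o(1)}$ and standard deviation $O(N^{-n/4-1/2})$. A suitable $K=N^{n/4+o(1)}$ therefore gives an output of norm at least one with high probability. In the unspiked case the output is negligible in $L^2$.

To implement the circuit we use two facts from [16]. First, if $\|H\|\le1/2$, then $O(\log(1/\epsilon))$ controlled uses of $e^{\pm iH}$ block-encode a constant multiple of $H$ to error $\epsilon$. Second, a block-encoded matrix can be filtered across a singular value gap $\Delta$, to error $\epsilon$, with $O(\Delta^{-1}\log(1/\epsilon))$ uses.

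Apply the first fact to the Hermitian dilations of the gates and of the factors of $\phi$. After a constant rescaling these obey (2). Products and a linear combination then block-encode $A/N^{o(1)}$, and the second fact gives $F$. The total evolution time is $N^{o(1)}$, with negligible error. Each evolution acts on at most $k$ qudits and a few qubits, so it takes $N^{O_p(1)}$ elementary gates. Fixed-point amplification in step 3 gives error probability $o(1)$. ∎

## IV. Success Probability for Multi-Step Algorithms

We now prove Theorem 2. Write $w=n_*$. The *states* of the algorithm are the outputs of its nodes and the vectors at all intermediate times of their circuits.

### A. Reduction to polynomials

Write the spike as $T_0+Y$, where $T_0=\lambda\mathbb Ev^{\otimes p}$. Since $|T_0|=O(1)$, the density of $G+T_0$ with respect to $G$ has bounded moments of every order. From now on $\Psi(G)$ denotes a state on input $G+T_0$, and we absorb $T_0$ into each $H_0$. Thus $\Psi^{\rm sp}=\Psi(G+Y)$.

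The outputs below the root remain tame. By (1), applied to the square root of the density, the root satisfies
$$\|\Psi\|_2\le N^{o(1)}\|\Psi^{\rm un}\|_2+\text{negligible}.\tag{10}$$

Each state is $N^{O(1)}$ times the output of a single circuit. Let $1\le t\le N^{o(1)}$ bound its total time, and set $d=\lceil(t\log N)^2\rceil$. For a fixed constant $c$, define the multiplier norm
$$\|f\|_{\rm mult}=\sup_{\deg h\le cd}\|f\otimes h\|_2/\|h\|_2 .$$

By (2), $\sum_\alpha H_\alpha\partial_\alpha$ has norm at most $\sqrt r$ on polynomials of degree $r$. So multiplication by $\sum_\alpha G_\alpha H_\alpha$ has norm at most $2\sqrt{r+1}$ on them. Expand the circuit in a Dyson series in $G$, treating $H_0$ exactly. The term of order $r$ has multiplier norm at most $(2t\sqrt{cd+r})^r/r!$. For $r\ge d$ this is $O(1/\log N)^r$.

We replace each state by its Dyson polynomial of degree $d$. The change is negligible in multiplier norm, for every fixed $c$. By hypercontractivity it is also negligible in every fixed $L^r$. So tameness is preserved. Since the exact state is bounded by $N^{O(1)}$, we also have $\|\Psi\|_{\rm mult}\le N^{O(1)}$.

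The equations $\dot\Psi=iH\Psi$ and $\Psi=\Psi_1\otimes\Psi_2$ now hold up to negligible polynomials of degree at most $2d$. These stay negligible under the operators we apply, and we omit them. The spiked state $\Psi^{\rm sp}$ is kept exact.

### B. Derivatives of a tame state

Lemma 1 controls derivatives in $L^2$. To merge two states that depend on the same noise we need higher moments. Hypercontractivity would lose a factor exponential in $d$, so we argue differently.

**Lemma 3.** *If $\Psi$ is a tame state, there is a tame $\xi$ such that $|D_\mu\Psi|\le\Lambda^\mu|\xi|$ for all $\mu$.*

*Proof.* Let $\|\cdot\|_*\ge\|\cdot\|_2$ be a norm on polynomials of degree at most $cd$ that satisfies $\|D_\mu h\|_*\le\Lambda^\mu\|h\|_*$. We claim that, for $f$ of degree at most $cd$ and a larger $\Lambda$,
$$\|f\otimes h\|_2\le b\|h\|_*\ \text{ for all }h\quad\Longrightarrow\quad\|D_\mu f\otimes h\|_2\le b\Lambda^\mu\|h\|_*\ \text{ for all }h,\mu.\tag{11}$$

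Let $y_\mu=\sup_h\|D_\mu f\otimes h\|_2/\|h\|_*$. These numbers are finite, vanish for large $\mu$, and have $y_0\le b$. Expand $D_\mu(f\otimes h)$ by (7). The term in which every derivative acts on $f$ is $D_\mu f\otimes h$. Every other term has $\mu_2:=\mu(\sigma_2)\ge\max(1,e)$. By (5), each $\sigma$ has at most $\Lambda^{\mu_2}$ splittings with a given $\mu_2$. Lemma 1, Cauchy–Schwarz and (8) now give
$$y_\mu\le b\Lambda^\mu+\sum_{e\ge0}\ \sum_{\mu_2\ge1}\ \sum_{\mu_1\le\mu+2e-\mu_2}N^{-e/2}\Lambda^{\mu_2}y_{\mu_1}.$$
Put $y=\max_\mu(20\Lambda)^{-\mu}y_\mu$. Then
$$y\le b+2y\sum_{e\ge0}\bigl(400\Lambda^2/\sqrt N\bigr)^e\sum_{\mu_2\ge1}20^{-\mu_2}\le b+y/2 .$$
This proves (11).

First apply (11) with $\|\cdot\|_*=\|\cdot\|_2$. It gives $\|D_\mu f\|_{\rm mult}\le\Lambda^\mu\|f\|_{\rm mult}$. So we may apply (11) again with
$$\|h\|_*=\|h\|_2+\epsilon\|h\|_{\rm mult},$$
where $\epsilon$ is the negligible quantity in (1) for $\Psi$. Since $\|h\|_4\le\|h\|_{\rm mult}$, Eq. (1) supplies the hypothesis for $f=\Psi$, with $b=N^{o(1)}$.

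Let $\xi=\bigoplus_\mu(2\Lambda)^{-\mu}D_\mu\Psi$. The power of $d$ in $\Lambda$ does not depend on $c$. For every fixed $c$ we have shown that $\|\xi\|_{\rm mult}\le N^{O(1)}$ and $\|\xi\otimes h\|_2\le N^{o(1)}\|h\|_*$. Take $h=\xi^{\otimes r}$, whose multiplier norm is $N^{O(1)}$. Induction on $r$ shows that $\xi$ is tame. ∎

### C. Narrow diagrams

Starting from empty diagrams, we assemble a diagram by two operations. We may add one vertex, joining it to some existing legs, or join two assembled diagrams along zero or more edges. Adding a vertex is free if it does not reduce the number of legs. Every other operation is *charged*.

Let $\mathcal G_\tau$ be the class of diagrams that can be assembled with at most $\tau$ charged operations, with every diagram along the way having fewer than $w$ legs. For $m(\sigma)<w$, the definition gives:

- **(G1)** If removing a vertex $x$ gives $\sigma-x\in\mathcal G_\tau$, then $\sigma\in\mathcal G_{\tau+1}$. If also $m(\sigma-x)\le m(\sigma)$, then $\sigma\in\mathcal G_\tau$.
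- **(G2)** If $\sigma$ splits into $\sigma_1,\sigma_2\in\mathcal G_\tau$, then $\sigma\in\mathcal G_{2\tau+1}$.

The next lemma is the only place where the lower bound uses the value of $n_*$.

**Lemma 4.** *For fixed $\tau$, each diagram in $\mathcal G_\tau$ has at most $w\tau$ closed components, and*
$$\sum_{\sigma\in\mathcal G_\tau,\ s\le2d+1}\frac{\theta^{2s}}{s!}\le\Lambda.$$

*Proof.* A freely added vertex has a leg, because we excluded vertices made only of loops. So it closes no component. A charged operation closes at most $w$.

An assembly has only $O(1)$ operations other than additions that preserve the number of legs. Indeed, the charged operations are bounded in number, and between them the number of legs can increase at most $w$ times. Each of these operations has $O(1)$ choices.

An addition that preserves $n$ legs is precisely a gate on $n$ wires, with $n\le w-2$. Additions on disjoint wires commute. So a run of $s$ of them has at most $Z_n(s)$ outcomes, up to relabeling vertices. There are no such additions for $n=0$. For $2\le n\le w-2$ we have $\theta^2\le z_n$, so (4) gives $\theta^{2s}Z_n(s)\le(s+1)^{O(1)}$.

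Multiply over the $O(1)$ runs and sum over their lengths. Each diagram has at most $s!$ relabelings, which cancels the factorial. ∎

### D. Other diagrams have small amplitude

Let $\Pi_{m,\tau}$ be the projector for the class of diagrams outside $\mathcal G_\tau$ with at most $m$ legs. Put
$$\beta_{m,\tau}(\Psi)=\|\Pi_{m,\tau}\Psi\|_2 .$$
These projectors increase with $m$ and decrease with $\tau$. Restricting the class to diagrams with at most $w\tau+1$ closed components leaves the projector unchanged. This is because $a_\sigma$ factors over components, and a diagram with $w\tau+1$ closed components is already outside $\mathcal G_\tau$. So both bounds of Lemma 1 are available.

We need the product rule for a linear Hamiltonian:
$$a_\sigma(H\Psi)=Ha_\sigma\Psi+\sum_xJ_{\sigma,x}\,a_{\sigma-x}\Psi,\qquad \|J_{\sigma,x}\|\le\min\bigl(1,N^{-(m(\sigma-x)-m(\sigma))/2}\bigr).\tag{12}$$
To check the norm, suppose that $x$ has $i$ edges to other vertices and $o$ legs. Then $J_{\sigma,x}$ is $N^{-i/2}$ times an $N^o\times N^i$ block matrix. Its blocks are the $H_\alpha$, with normalized traces taken over the loops at $x$. These traces are orthonormal real combinations of the $H_\alpha$. So the blocks are Hermitian, and their squares sum to at most the identity. Each block row and block column therefore has norm at most one, and the block matrix has norm at most $N^{\min(i,o)/2}$. Finally, $i-o=m(\sigma-x)-m(\sigma)$.

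For a state inside a node, put $q=1+Q_1+Q_2$. For the output of the node, put $q=Q$.

**Lemma 5.** *There is a constant $\tau$ such that every state satisfies $\beta_{m,\tau}\le qN^{(m-w)/4+o(1)}$, uniformly in $m\ge0$.*

*Proof.* For $m\ge w$ this follows from $\|\Psi\|_2\le qN^{o(1)}$, which holds because the children are tame. For $m<w$ we use induction on the tree, allowing $\tau$ to grow at each node. At the start of a leaf, $\beta_{m,0}=0$. Amplification multiplies both sides by $K$. It remains to treat merging and circuits.

*Merging.* Suppose the bound holds for both children with parameter $\tau$. Let $\mathcal C_1,\mathcal C_2$ have $\mu\le e+O(1)$, and let $\mathcal C_1$ consist of diagrams outside $\mathcal G_\tau$ with at most $m+e$ legs. Lemmas 1 and 3, together with (1), give
$$\|D_{\mathcal C_1}\Psi_1\otimes D_{\mathcal C_2}\Psi_2\|_2\le\Lambda^eQ_1N^{(m+e-w)/4+o(1)}.\tag{13}$$
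The cost $Q_2$ does not appear. The same holds with the children exchanged.

By (G2), if $\sigma\notin\mathcal G_{2\tau+1}$ has at most $m<w$ legs, every splitting has a part outside $\mathcal G_\tau$. Apply the lower bound of Lemma 1, then (5), (7), (8) and (13). We obtain
$$\beta_{m,2\tau+1}(\Psi_1\otimes\Psi_2)\le(Q_1+Q_2)N^{(m-w)/4+o(1)}\sum_{e\ge0}\Lambda^eN^{-e/4}.$$
The last sum is $1+o(1)$.

*Circuits.* Maps independent of $T$ commute with $\Pi=\Pi_{m,\tau}$ and cannot increase $\beta_{m,\tau}$. During an evolution, put $\Psi'=(1-\Pi)\Psi$. Since $H$ is Hermitian,
$$\frac{d}{dt}\beta_{m,\tau}\le\|\Pi H\Psi'\|_2 .$$
Bound the right side using Lemma 1 and (12). For each $\sigma$ in the class, $a_\sigma\Psi'=0$. By (G1), also $a_{\sigma-x}\Psi'=0$ whenever $m(\sigma-x)\le m(\sigma)$.

In the remaining terms, $\sigma-x$ has $r$ more legs than $\sigma$, with $2\le r\le p$, and lies outside $\mathcal G_{\tau-1}$. Nested projectors commute, so replacing $\Psi'$ by $\Psi$ can only increase $\beta_{m+r,\tau-1}$. The upper bound of Lemma 1 gives
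$$\frac{d}{dt}\beta_{m,\tau}\le\Lambda\sum_{r=2}^pN^{-r/2}\beta_{m+r,\tau-1}.$$

Suppose the claimed bound holds at the start of the circuit with parameter $\tau_0$. Integrate over time $N^{o(1)}$ and use downward induction on $m$, starting from $m\ge w$. This proves the bound for $\beta_{m,\tau_0+w-m}$ at all times. So the parameter $\tau_0+w$ works for all $m$. ∎

### E. The spiked state

Taylor's formula in $Y$ and Wick's theorem in $v$ give, for any polynomial $f$,
$$f(G+Y)=\sum_\sigma\frac{\theta^s}{s!}\,N^{-m(\sigma)/4}\,\bigl\langle a_\sigma f(G),{:}v^{\otimes m(\sigma)}{:}\bigr\rangle.\tag{14}$$
Here we used $\lambda^s=\theta^sN^{-|\sigma|/2-m(\sigma)/4}$. Vertices made only of loops are absent because we subtracted the mean of the spike.

Fix $\tau$ from Lemma 5 and put $\mathcal G=\mathcal G_{2\tau+1}$. Let $\mathcal Nf$ be the sum (14) restricted to $\sigma\in\mathcal G$.

We estimate such sums by Cauchy–Schwarz. If the tensors $B$ do not depend on $v$ and have a bounded number $m$ of legs, then
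$$\Bigl\|\sum\frac{\theta^s}{s!}\langle B,{:}v^{\otimes m}{:}\rangle\Bigr\|_{L^r(v)}\le O_r(1)\Bigl(\sum\frac{\theta^{2s}}{s!}\Bigr)^{1/2}\Bigl(\sum\frac{|B|^2}{s!}\Bigr)^{1/2}.\tag{15}$$
Call the first sum on the right the *weight* of the set of terms. Lemmas 1 and 4 give $\|\mathcal Nf\|_2\le\Lambda\|f\|_2$. Lemma 3 shows that $\mathcal N\Psi$ is tame whenever the state $\Psi$ is.

**Lemma 6.** *Every state satisfies $\|\Psi^{\rm sp}-\mathcal N\Psi\|_2\le qN^{-w/4+o(1)}$.*

*Proof.* Let $W=\Psi^{\rm sp}-\mathcal N\Psi$. It vanishes at the start of a leaf. Maps independent of $T$ cannot increase its norm, and amplification multiplies it by $K$.

*Evolution.* We have $\dot W=iH(G+Y)W+iE$, where $E=H(G+Y)\mathcal N\Psi-\mathcal N(H\Psi)$. The first term preserves the norm, so it suffices to bound $\|E\|_2$. Wick's product formula and (12) give
$$E=\sum_{\sigma,x}\frac{\theta^s}{s!}\bigl[1_{\sigma-x\in\mathcal G}-1_{\sigma\in\mathcal G}\bigr]N^{-m(\sigma)/4}\bigl\langle J_{\sigma,x}a_{\sigma-x}\Psi,{:}v^{\otimes m(\sigma)}{:}\bigr\rangle .$$
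In a nonzero term, one of $\sigma$ and $\sigma-x$ lies in $\mathcal G$. So both have bounded $\mu$, and the total weight is at most $\Lambda$. By (G1), either $m(\sigma)\ge w$ or $\sigma-x\notin\mathcal G_\tau$. By (12),
$$N^{-m(\sigma)/4}\|J_{\sigma,x}\|\le N^{-\max(m(\sigma),\,m(\sigma-x))/4}.$$
Thus (15) and Lemmas 1 and 5 give
$$\|E\|_2\le\Lambda N^{-w/4}\|\Psi\|_2+\Lambda\sum_{m\le w+p}N^{-m/4}\beta_{m,\tau}\le qN^{-w/4+o(1)}.$$
Integrating over time costs another factor $N^{o(1)}$.

*Merging.* Here
$$W=W_1\otimes\Psi_2^{\rm sp}+\mathcal N\Psi_1\otimes W_2+E',\qquad E'=\mathcal N\Psi_1\otimes\mathcal N\Psi_2-\mathcal N(\Psi_1\otimes\Psi_2).$$
All four factors in the first two terms are tame. By (1), these terms have norm at most $(Q_1+Q_2)N^{-w/4+o(1)}$. Wick's product formula and (7) give
$$E'=\sum_{\sigma,X}\frac{\theta^s}{s!}\bigl[1_{\sigma_1,\sigma_2\in\mathcal G}-1_{\sigma\in\mathcal G}\bigr]N^{-m/4-e/2}\bigl\langle a_{\sigma_1}\Psi_1\cdot a_{\sigma_2}\Psi_2,{:}v^{\otimes m}{:}\bigr\rangle,$$
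where $m=m(\sigma)$. In a nonzero term $\mu(\sigma)$ is bounded. By Lemma 4 and (5), the nonzero terms with $e$ cut edges have weight at most $\Lambda^{1+e}$.

By (G2), each nonzero term has $m\ge w$ or has a part outside $\mathcal G_\tau$. Fix $m$ and $e$, and apply (15) and (8). By Lemma 3, the terms of the first kind contribute at most $\Lambda^eN^{-e/2-w/4+o(1)}$. By (13), those of the second kind contribute at most
$$\Lambda^eN^{-m/4-e/2}\,(Q_1+Q_2)N^{(m+e-w)/4+o(1)}.$$
Summing over $m$ and $e$ gives $\|E'\|_2\le qN^{-w/4+o(1)}$. ∎

*Proof of Theorem 2.* Contract a term of $\mathcal N\Psi$ having $m$ legs with $u^{\otimes j}=N^{-j/2}v^{\otimes j}$. The Wick expansion of $v^{\otimes j}\otimes{:}v^{\otimes m}{:}$ has $O(1)$ terms. Each takes at most $(j+m)/2$ traces, and each trace increases the norm of a tensor by at most $\sqrt N$. The net factor is at most
$$N^{-m/4-j/2+(j+m)/4}=N^{-j/4}.$$
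So (15) and Lemmas 1 and 4 give $\|\langle u^{\otimes j}|\mathcal N\Psi\rangle\|_2\le N^{-j/4+o(1)}\|\Psi\|_2$. Since $u$ is tame, (1) and Lemma 6 bound the contribution of $W$ by $QN^{-w/4+o(1)}$. Now apply (10). ∎

## V. Recovery

The recovery step of the spectral algorithms reads the spike from a single-particle density matrix of the accepted state. Theorem 2 with $j=1$ limits this too, without asking for a small false positive rate.

**Corollary 1.** *Suppose that $\|\Psi^{\rm un}\|_2\le N^{o(1)}$ and $Q\le N^{n_*/4-\delta}$ for a fixed $\delta>0$. Then any specified output qudit satisfies*
$$\mathbb E\,|\langle u|\Psi^{\rm sp}\rangle|^2\le N^{-\min(1/2,\,2\delta)+o(1)}.$$

So producing even one qudit with constant fidelity to the spike costs at least $N^{n_*/4-o(1)}$.

## VI. Which densities of states are possible?

The proposal of [1] needs a filter that keeps the ideal state $\hat v^{\otimes n}$ but passes only a polynomially small fraction of all states in the unspiked case. Below the threshold, no such filter exists.

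**Corollary 2.** *Let $n$ be even with $\theta^2<z_n$, and let $F(T)$ be any circuit acting on $n$ qudits. If $\mathbb E|F\hat v^{\otimes n}|^2\ge N^{-o(1)}$ in the spiked case, then $\mathbb E\operatorname{tr}F^\dagger F\ge N^{n-o(1)}$ in the unspiked case.*

*Proof.* Choose $\theta_1$ with $\theta^2<\theta_1^2<z_n$, so that $n_*(\theta_1)\ge n+2$. Split an input of strength $\theta_1$ into one copy of strength $\theta$ and $n/2$ copies of constant positive strength. Use the first copy for $F$, and the others for the state $\phi$ of Section III.

Up to a constant factor and negligible error, $\Psi=F^\dagger F\phi$ is the output of an algorithm of cost one. In the unspiked case $\phi$ has covariance $N^{-n}I$, so $\|\Psi^{\rm un}\|_2^2\le N^{-n}\mathbb E\operatorname{tr}F^\dagger F$. In the spiked case, averaging first over the noise in $\phi$ gives $\mathbb E\langle u^{\otimes n}|\Psi^{\rm sp}\rangle\ge N^{-n/4-o(1)}$. Theorem 2 with $j=n$ now gives
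$$N^{-n/4-o(1)}\le N^{-n/4+o(1)}\bigl(N^{-n}\mathbb E\operatorname{tr}F^\dagger F\bigr)^{1/2}+N^{-(n+2)/4+o(1)}.$$
The last term is too small to account for the left side, and the claim follows. ∎

For even $n$ with $\theta^2>z_n$, the construction of Section III applies unchanged. Its filter keeps amplitude $N^{-o(1)}$ of the ideal state, and has negligible trace in the unspiked case. So the best possible filter changes abruptly at $\theta^2=z_n$. Below this point it passes a fraction $N^{-o(1)}$ of all states, and above it passes essentially none.

A particular Hamiltonian may still have a polynomially small density of states at the energy of the signal, as the simulations reported in [1] suggest. But this can happen only when $\theta^2\ge z_n$. At any larger signal strength, that subsystem already has enough bosons to solve the problem classically without merging.

Our lower bound concerns the class defined in Section I, and is not a lower bound for all quantum algorithms. It does not cover polynomially long evolution within a circuit, or nonlinear preprocessing of the tensor such as the squaring used for odd $p$. We also do not claim that $N^{n_*}$ is the best classical time, so the advantage of this class over the best classical algorithm may be smaller than quartic. A speedup beyond the fourth power for this problem would have to come from outside the class.
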